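# A Short Existence Proof for Expectation Propagation Fixed Points

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof that Expectation Propagation (EP) has a fixed point. Minka (2001a) asserted this for every exponential family and all bounded terms. In that generality the assertion is false: it fails for a Gaussian prior with two positive, bounded terms in one dimension. We prove it under two further hypotheses, neither of which can be dropped. The proof replaces the min-max problem by an ordinary minimization over moments, where one inequality keeps the minimizer away from the boundary. The same argument yields fixed points in all three of Minka's applications: the clutter problem, loopy belief propagation with positive tables, and the Bayes point machine.

## 1 INTRODUCTION

EP approximates a posterior by adjusting one term at a time until certain expectations agree. The main theorem of Minka (2001a, section 3.3) says that agreement is always possible. It has three parts:

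1. The fixed points of EP are the stationary points of a min-max energy.
2. If the terms are bounded, the energy is bounded below.
3. Hence a fixed point exists, and can be found by minimizing the energy.

The third part does not follow from the others, since a function such as $e^x$ is bounded below and has no stationary point. Although later work quotes it as known (Dehaene & Barthelmé, 2015), section 3.2 shows that it is false as stated. So no proof of the literal statement is possible. This paper proves the first two parts under the original hypotheses and the third in corrected form.

The existence proof needs no inner maximization, Lagrange multipliers, or topological fixed point theorem. It writes the energy as $F=\sum_{i=1}^n G_i-(n-1)G_0$, with each $G_i$ a convex function of the moments. Bounded terms give $G_i\ge G_0$, and so $F\ge G_i$ for every $i$. Each $G_i$ blows up at the edge of its domain, so $F$ has an interior minimum. The equation $\nabla F=0$ is the EP fixed point equation.

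The function $F$ is not new. It is the moment form of the primal EP energy (Minka, 2001b; Heskes & Zoeter, 2002), also called the expectation consistent free energy (Opper & Winther, 2005). Such energies and their lower bounds are discussed by Heskes et al. (2005). What is added here is the attainment of the minimum, together with the counterexamples. The closest complete existence proofs we know are for special cases. Yedidia et al. (2005) treat discrete belief propagation with positive factors. Dehaene & Barthelmé (2018) use Brouwer's theorem to find a Gaussian fixed point near a sufficiently sharp mode.

## 2 EXPECTATION PROPAGATION

This section fixes notation and proves the first two parts of the theorem. Let $p$ be the prior, which is treated exactly, and let $t_1,\dots,t_n$ be bounded nonnegative terms with

$$p(D)=\int \prod_{i=1}^n t_i\,dp>0 .$$

Rescaling a term only shifts the energy by a constant, so assume $t_i\le1$. Assume also $n\ge2$, adding a constant term if necessary. Put $t_0=1$. Sums over $i$ run from $1$ to $n$.

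For sufficient statistics $f(x)\in\mathbb R^J$ and $0\le i\le n$, define

$$A_i(\lambda)=\log\int t_i\,e^{\lambda\cdot f}\,dp,\qquad \Theta_i=\{\lambda:A_i(\lambda)<\infty\}. \tag{1}$$

As usual, the approximating family is minimal (no $u\cdot f$ with $u\neq0$ is almost surely constant) and regular ($\Theta_0$ is open). Since $t_i\le 1$, we have $A_i\le A_0$ and $\Theta_0\subseteq\Theta_i$.

EP keeps term approximations $\tilde t_i\propto e^{\theta_i\cdot f}$. Set $\nu=\sum_i\theta_i$ and $\lambda_i=\nu-\theta_i$. This is a linear bijection from the tuples $(\theta_i)$ onto the tuples $(\nu,\lambda)$ with

$$\sum_i\lambda_i=(n-1)\nu. \tag{2}$$

The approximate posterior is $q\propto p\,e^{\nu\cdot f}$, the leave-one-out approximation is $q^{\setminus i}\propto p\,e^{\lambda_i\cdot f}$, and the one-step posterior is $\hat p_i\propto t_i\,q^{\setminus i}$. Updating term $i$ gives $q$ the moments of $\hat p_i$. A *fixed point* is therefore a solution of (2), with $\nu\in\Theta_0$ and $\lambda_i\in\Theta_i$, such that

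$$E_q[f]=E_{\hat p_i}[f]\qquad(i=1,\dots,n). \tag{3}$$

We do not require $q^{\setminus i}$ to be normalizable, though it will be in all three applications.

Minka's objective is $\min_\nu\max_\lambda L$ subject to (2), where

$$L(\nu,\lambda)=(n-1)A_0(\nu)-\sum_iA_i(\lambda_i). \tag{4}$$

In the interiors of the domains, where derivatives are defined, $\nabla A_0(\nu)=E_q[f]$ and $\nabla A_i(\lambda_i)=E_{\hat p_i}[f]$. Eliminating $\nu$ by (2) gives $\partial L/\partial\lambda_i=E_q[f]-E_{\hat p_i}[f]$. So the stationary points are exactly the fixed points there, which is the first part.

For the second part, take $\lambda=(0,\nu,\dots,\nu)$. Since $A_i\le A_0$, this gives $\sup_\lambda L(\nu,\lambda)\ge -A_1(0)\ge0$ for every $\nu\in\Theta_0$.

## 3 EXISTENCE OF A FIXED POINT

This section proves the third part, using two hypotheses:

**(H)** Hyperplanes are null: $p(u\cdot f=b)=0$ for all $u\ne0$ and $b\in\mathbb R$.

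**(O)** The sets $\Theta_1,\dots,\Theta_n$ are open.

Every Gaussian family satisfies (H), because a nonconstant polynomial has Lebesgue-null level sets. Hypothesis (O) holds, for example, if $\Theta_0=\mathbb R^J$ or if the terms are bounded away from zero. In general the terms may vanish, and they need not be continuous or log-concave.

**Theorem 1.** *Under (H), the min-max of (4) is attained. If (O) also holds, it is attained at a fixed point of EP.*

Define the convex conjugates and their domains,

$$G_i(\mu)=\sup_\lambda\,[\lambda\cdot\mu-A_i(\lambda)],\qquad M_i=\{\mu:G_i(\mu)<\infty\}. \tag{5}$$

From $A_i\le A_0$ and $A_0(0)=0$ we get

$$G_i\ge G_0\ge0. \tag{6}$$

We use one textbook fact (Rockafellar, 1970, Theorems 23.4, 23.5 and 25.1). Suppose a proper lower semicontinuous convex function is strictly convex on its domain. Then its conjugate is differentiable on the interior of the conjugate's domain, and the gradient is the unique point attaining the supremum.

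This applies to each $A_i$. Fatou's lemma gives lower semicontinuity. Hölder's inequality gives strict convexity, because by (H), $f$ is not almost surely confined to a hyperplane on $\{t_i>0\}$.

The next lemma is classical in substance (Barndorff-Nielsen, 1978, chapter 9). We prove it in full.

**Lemma.** *Under (H), each $G_i$ has compact sublevel sets, each $M_i$ is open, and $M=\bigcap_{i=0}^n M_i$ is nonempty.*

*Proof.* The sublevel sets are closed because $G_i$ is a supremum of affine functions. They are bounded because $\Theta_0$ contains a ball $|\lambda|\le\varepsilon$, so that $G_i(\mu)\ge\varepsilon|\mu|-\max_{|\lambda|\le\varepsilon}A_0(\lambda)$.

If $p(B)>0$ and $t_i\ge\delta>0$ on $B$, Jensen's inequality gives $A_i(\lambda)\ge\log(\delta\,p(B))+\lambda\cdot E_p[f\mid B]$. Thus

$$E_p[f\mid B]\in M_i. \tag{7}$$

Since $p(D)>0$, some $B$ serves for all $i$ at once, so $M$ is nonempty.

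Suppose the convex set $M_i$ contains a boundary point $\mu$. Choose $u\neq0$ with $u\cdot\mu'\le u\cdot\mu$ for all $\mu'\in M_i$. By (7), the set $\{u\cdot f>u\cdot\mu,\ t_i\ge\delta\}$ is null for every $\delta>0$. With (H), this gives $u\cdot(f-\mu)<0$ almost surely on $\{t_i>0\}$. By (5) and dominated convergence,

$$0<e^{-G_i(\mu)}\le\int t_i\,e^{s\,u\cdot(f-\mu)}\,dp\longrightarrow0\qquad(s\to\infty),$$

a contradiction. ∎

*Proof of Theorem 1.* On the open set $M$, let $F=\sum_iG_i-(n-1)G_0$. By (6), for each $i\ge1$,

$$F=G_i+\sum_{j\ne i}(G_j-G_0)\ \ge\ G_i . \tag{8}$$

Let $r$ be any value of $F$. The set $\bigcap_{i\ge1}\{G_i\le r\}$ is a nonempty compact subset of $M$, and $F>r$ outside it. So $F$ has a minimizer $\mu\in M$. Put

$$\nu=\nabla G_0(\mu),\qquad \lambda_i=\nabla G_i(\mu). \tag{9}$$

Then $\nabla F(\mu)=0$ is equation (2). The points $\nu$ and $\lambda_i$ attain the suprema in (5). Since $\Theta_0$ is open, $\nabla A_0(\nu)=\mu$. If each $\lambda_i$ is interior to $\Theta_i$, as (O) guarantees, then also $\nabla A_i(\lambda_i)=\mu$. This is (3), so we have a fixed point.

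It remains to check that (9) solves the min-max, which does not need (O). For $\nu'\in\Theta_0$, take the upper bound used in double-loop algorithms (Heskes & Zoeter, 2002):

$$F_{\nu'}(\mu')=\sum_iG_i(\mu')-(n-1)\,[\nu'\cdot\mu'-A_0(\nu')]\ \ge\ F(\mu').$$

By (5), $L(\nu',\lambda')\le F_{\nu'}(\mu')$ whenever $(\nu',\lambda')$ satisfies (2), with equality if $\lambda_i'=\nabla G_i(\mu')$ for all $i$. Like $F$, the function $F_{\nu'}$ dominates every $G_i$, so it has a minimizer in $M$. At that minimizer these gradients do satisfy (2). Hence

$$\max_{\lambda'}L(\nu',\lambda')=\min_M F_{\nu'}\ge F(\mu).$$

Equality holds at $\nu'=\nu$, because $L(\nu,\lambda)=F_\nu(\mu)=F(\mu)$. ∎

### 3.1 THE CLUTTER PROBLEM

In the clutter problem the prior is a spherical Gaussian, $f(x)=(x,x^Tx)$, and

$$t_i(x)=(1-w)\,\mathcal N(y_i;x,I)+w\,\mathcal N(y_i;0,10I),\qquad 0<w<1.$$

Each term lies between two positive constants, so $\Theta_i=\Theta_0$ and Theorem 1 applies. Every data set therefore has a fixed point at which all leave-one-out variances are positive. This includes multimodal cases in which the usual iteration fails to converge.

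### 3.2 COUNTEREXAMPLES

This section shows that neither hypothesis can be removed. All three examples have $n=2$ and meet every assumption of section 2.

**Without (O).** Take $p=\mathcal N(0,1)$ and $f(x)=(x,x^2)$, so that (H) holds. Let

$$t_1(x)=e^{-|x|},\qquad t_2(x)=\tfrac12e^{-(x-4)^2/2}+\tfrac12e^{-(x+4)^2/2}.$$

Suppose there is a fixed point, with $q=\mathcal N(m,v)$ and $q^{\setminus i}\propto e^{h_ix-\tau_ix^2/2}$. Normalizability of $\hat p_1$ and $\hat p_2$ requires $\tau_1\ge0$ and $\tau_2>-1$. Equation (2) reads

$$h_1+h_2=m/v,\qquad \tau_1+\tau_2=1+1/v. \tag{10}$$

We first show that $m=0$. Both terms are even, so each $h_i$ has the sign of $m$ and vanishes exactly when $m$ does. The identity

$$e^{-|x|}=\int_0^\infty e^{-x^2/(2s)}\,\frac{e^{-s/2}}{\sqrt{2\pi s}}\,ds$$

shows that $\hat p_1$ is a mixture of the Gaussians $\mathcal N(h_1\sigma,\sigma)$ with $\sigma=(\tau_1+1/s)^{-1}$. Thus $m=h_1E[\sigma]$ and $v\ge E[\sigma]$, giving $|h_1|+|h_2|=|m|/v\le|h_1|$. So $h_2=0$, and then $m=h_1=0$.

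Now $\hat p_1\propto e^{-|x|}e^{-\tau_1x^2/2}$. The Laplace density has second moment $2$, and a weight that is nonincreasing in $|x|$ cannot raise it. So $v\le2$.

On the other hand, $\hat p_2$ is an equal mixture of $\mathcal N(\pm4\rho,\rho)$ with $\rho=1/(1+\tau_2)$, so $v=\rho(1+16\rho)$. By (10),

$$0\le\tau_1=2-\frac{16}{1+16\rho}.$$

This forces $\rho\ge7/16$ and $v\ge7/2$, a contradiction. Gaussian EP has no fixed point for this model.

**Without (H).** The theorem fails in *every* family that violates (H). Suppose $p(u\cdot f=b)>0$ with $u\neq0$. By minimality, after changing signs if necessary, $p(u\cdot f>b)>0$. Choose $R$ so that both events meet $\{|f|\le R\}$ with positive probability, and let

$$t_1=\mathbf 1\{u\cdot f\ge b,\ |f|\le R\},\qquad t_2=\mathbf 1\{u\cdot f\le b,\ |f|\le R\}.$$

Then $p(D)>0$ and $\Theta_1=\Theta_2=\mathbb R^J$. But $E_{\hat p_1}[u\cdot f]>b\ge E_{\hat p_2}[u\cdot f]$ for all parameters, so (3) cannot hold. Hence a family has a fixed point for all bounded terms satisfying $p(D)>0$ and (O) if and only if it satisfies (H).

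**With terms bounded away from zero.** Positivity is not a general substitute for (H). Let $p$ be an equal mixture of a point mass at $0$ and a unit exponential, with $f(x)=x$. Let $t_1=t_2$ equal $1$ at $0$ and $1/4$ elsewhere. The mean of $\hat p_i$ is $1/(y(4y+1))$, where $y=1-\lambda_i>0$. This is strictly monotone, so a fixed point has $\lambda_1=\lambda_2=\nu/2$. The mean of $q$ is then $1/(y(4y-2))$ with $y>1/2$, and the two means are never equal.

## 4 LOOPY BELIEF PROPAGATION

This section treats discrete variables, for which (H) always fails. By section 3.2, some condition on the terms is unavoidable. A positive lower bound suffices when the approximation separates the discrete variables from the continuous ones.

**Theorem 2.** *Let $x=(s,z)$ with $s$ in a finite set. Let $p=p^S\otimes p^Z$ with $p^S>0$, and let $f=(f^S(s),f^Z(z))$. Suppose that $f^Z$ satisfies (H) under $p^Z$, or that $z$ is absent. If $0<a\le t_i\le1$ for all $i$, then EP has a fixed point.*

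Taking $z$ absent, $p^S$ uniform, and $f^S$ a minimal set of single-node indicators recovers the known result for loopy belief propagation with positive tables. Other choices give tree-structured approximations and hybrid networks.

*Proof.* We have $A_0+\log a\le A_i\le A_0$, so $\Theta_i=\Theta_0$ and $M_i=M_0$. Minimality and positivity make each $A_i$ strictly convex. The product structure gives $A_0=A^S+A^Z$, $G_0=G^S+G^Z$ and $M_0=M^S\times M^Z$. By the Lemma, $M^Z$ is open and $G^Z$ has compact sublevel sets.

Consider the points $\mu=(\nabla A^S(\eta),\mu^Z)$, with $\eta$ arbitrary and $\mu^Z\in M^Z$. They are interior to $M_0$, since $\nabla^2A^S\succ0$ makes $\nabla A^S$ an open map into $M^S$. Define $(\nu,\lambda)$ by (9). Then $\nu^S=\eta$, and (3) holds because the $\Theta_i$ are open. As before, we need only arrange $\nabla F(\mu)=0$.

We claim that $|\eta-\lambda_i^S|\le K$ for a constant $K$ independent of $\mu$. (This is a nonlinear analogue of the bound on weighted projections in Stewart, 1989.) Let $r(s)=p^S(s)e^{\lambda_i^S\cdot f^S(s)}$. The $s$-marginal of $\hat p_i$ is proportional to $r\bar t$, where $\bar t(s)\in[a,1]$ is an average of $t_i(s,\cdot)$. The $s$-marginal of $q$ is proportional to $re^{\ell}$, where $\ell=b+(\eta-\lambda_i^S)\cdot f^S$. Choose the constant $b$ so that $re^\ell$ and $r\bar t$ have the same sum. Then (3) gives

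$$\sum_s r(s)\,\big(e^{\ell(s)}-\bar t(s)\big)\,\psi(s)=0 \tag{11}$$

for every $\psi$ in the span of $1$ and the coordinates of $f^S$.

Suppose $\|\ell\|\to\infty$ along a sequence of points $\mu$. Along a subsequence, $\ell/\|\ell\|$ converges to a nonzero $\psi$ in that span. Then $e^{\ell(s)}\to\infty$ where $\psi(s)>0$, and $e^{\ell(s)}\to0$ where $\psi(s)<0$. Every summand of (11) with $\psi(s)\ne0$ is eventually positive, which is impossible. So $\ell$ is bounded, and the claim follows by minimality.

Now fix $R>nK$ and minimize $F$ over $|\eta|\le R$ and $\mu^Z\in M^Z$. A minimizer exists because $F\ge G^Z$ by (6) and (8). At the minimizer the $Z$-part of $\nabla F$ vanishes. The $S$-part is

$$\gamma=\eta-\sum_i(\eta-\lambda_i^S),$$

so $\gamma\cdot\eta>0$ if $|\eta|=R$. A short step from $\eta$ in the direction $-\gamma$ therefore always stays in the ball. It changes $F$ at the rate $-\gamma^T\nabla^2A^S(\eta)\gamma$, so $\gamma=0$. ∎

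## 5 BAYES POINT MACHINE

This section treats linear classification. The prior on the weight vector $\mathbf w$ is Gaussian, and the family consists of all nondegenerate Gaussians. The terms are $t_i(\mathbf w)=\phi(y_i\mathbf w^T\mathbf x_i/\epsilon)$, where $\phi$ is the normal distribution function, or the zero-slack versions $\mathbf 1\{y_i\mathbf w^T\mathbf x_i>0\}$.

Hypothesis (O) fails here. However, the proof of Theorem 1 needs only that the particular $\lambda_i$ in (9) be interior, and log-concavity ensures this. The mechanism is the familiar one by which log-concave terms contribute nonnegative precision (Seeger, 2008; Gehre & Jin, 2014).

**Theorem 3.** *Let the prior be Gaussian and the family be the full Gaussian family. Suppose $p(D)>0$, and each term is bounded, log-concave, and bounded away from zero on some open half-space. Then (9) is a fixed point, and every $q^{\setminus i}$ is a proper Gaussian.*

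We use two standard results. Marginals of log-concave functions are log-concave (Prékopa, 1973). A density on the line proportional to $e^{-\kappa x^2/2}\psi(x)$, with $\kappa>0$ and $\psi$ log-concave, has variance at most $1/\kappa$ (Brascamp & Lieb, 1976, Theorem 5.1).

*Proof.* Since (H) holds, the point (9) exists and $E_q[f]=\mu$. Let $\Lambda_0$, $\Lambda$ and $\Lambda_i$ be the precision matrices of $p$, $q$ and $q^{\setminus i}$. Equation (2) gives

$$\Lambda_i=\Lambda_0+\sum_{j\ne i}(\Lambda-\Lambda_j), \tag{12}$$

where $j$ ranges over $1,\dots,n$. It suffices to prove $\Lambda_i\preceq\Lambda$ for every $i$. Then (12) gives $\Lambda_i\succeq\Lambda_0\succ0$, so $\lambda_i$ lies in the open set $\Theta_0\subseteq\Theta_i$.

First, $\Lambda_i\succeq0$. Otherwise its negative directions form a nonempty open symmetric set, which contains an open cone pointing into the half-space of $t_i$. The integral (1) would diverge on that cone.

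Choose linear coordinates in which $\Lambda=I$ and $\Lambda_i$ is diagonal. Suppose a diagonal entry, say the first, is $\kappa>1$. The other entries are nonnegative, so the $w_1$-marginal of $\hat p_i$ is $e^{-\kappa w_1^2/2}\psi(w_1)$ with $\psi$ log-concave. The function $\psi$ is finite, since an infinite value would spread to an interval by log-concavity. Hence it grows at most exponentially.

It follows that $A_i$ stays finite under small changes to the coefficients of $w_1$ and $w_1^2$. Since $\lambda_i$ attains the supremum in (5), differentiating in these two coefficients shows that $w_1$ has the same mean and variance under $\hat p_i$ as under $q$. That variance is $1$, which contradicts the bound $1/\kappa$. ∎

With positive slack, the Bayes point machine therefore has a fixed point for every training set. With zero slack, it has one exactly when the data are strictly separable. Separability gives $p(D)>0$, so Theorem 3 applies. Conversely, at a fixed point the mean of $q$ equals the mean of each $\hat p_i$, so it lies in every half-space $\{y_i\mathbf w^T\mathbf x_i>0\}$.

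## 6 SUMMARY

Bounded terms alone do not guarantee that EP has a fixed point. They do give the inequality $F\ge G_i$, and under (H) and (O) this places the minimum of the energy at a fixed point. Neither hypothesis can be omitted in general. Short additions to the argument cover discrete and factorized hybrid networks with terms bounded away from zero, and the Bayes point machine. These results concern existence only, and make no claim about uniqueness or about convergence of the usual iteration.

## References

Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

Brascamp, H. J., & Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Functional Analysis*, 22.

Dehaene, G., & Barthelmé, S. (2015). Bounding errors of Expectation-Propagation. *NIPS 28*. arXiv:1601.02387.

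Dehaene, G., & Barthelmé, S. (2018). Expectation Propagation in the large data limit. *J. Royal Statistical Society B*, 80. arXiv:1503.08060.

Gehre, M., & Jin, B. (2014). Expectation Propagation for nonlinear inverse problems, with an application to electrical impedance tomography. *J. Computational Physics*, 259. arXiv:1312.3378.

Heskes, T., Opper, M., Wiegerinck, W., Winther, O., & Zoeter, O. (2005). Approximate inference techniques with expectation constraints. *J. Statistical Mechanics*, P11015.

Heskes, T., & Zoeter, O. (2002). Expectation propagation for approximate inference in dynamic Bayesian networks. *UAI 18*. arXiv:1301.0572.

Minka, T. P. (2001a). Expectation Propagation for approximate Bayesian inference. *UAI 17*. arXiv:1301.2294.

Minka, T. P. (2001b). The EP energy function and minimization schemes. Technical report, MIT Media Lab.

Opper, M., & Winther, O. (2005). Expectation consistent approximate inference. *J. Machine Learning Research*, 6.

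Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Seeger, M. (2008). Bayesian inference and optimal design for the sparse linear model. *J. Machine Learning Research*, 9.

Stewart, G. W. (1989). On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112.

Yedidia, J. S., Freeman, W. T., & Weiss, Y. (2005). Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Trans. Information Theory*, 51.
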